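# A One-Substitution Proof of the General No Free Lunch Theorem for Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a probability distribution over cost functions, each with a finite domain. The general No Free Lunch theorem says that all deterministic, non-retracing search algorithms have equal expected performance, under every performance measure, exactly when permuting a function never changes its probability. We obtain both directions from one substitution in the sum that defines expected performance. The proof uses no earlier No Free Lunch theorem, no partition into permutation classes, no decision tree and no counting. It covers Streeter's full statement, in which the set of functions may be infinite and their domains may differ. His two theorems on description length follow, under their original bounds, from a single inequality.

## 1 Introduction

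The No Free Lunch theorems describe when the choice of a black-box search algorithm has no effect on average performance. The central result of Streeter's paper [14, Theorem 4.1] settles this question for functions with finite domains: the choice has no effect if and only if the distribution of cost functions is invariant under permutation. The theorem was found independently, for a fixed domain, by Igel and Toussaint [6] and by English [2,3].

The difficulty is adaptivity. An algorithm visits the points in an order that depends on the unknown function, so there is no single permutation to which invariance can be applied. However, the order depends on the function only through the values observed. If we fix those values and solve for the function, the order is fixed too.

Section 2 gives the resulting proof and compares it with earlier ones. Section 3 deduces the two classes of functions named in the title of [14], and Sect. 4 checks the conventions used there for infinite sets. Sections 5 and 6 give limitations and conclusions. We begin with definitions and earlier work.

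### 1.1 Terminology

**Cost Functions.** As in [14], points and costs are integers. A *cost function* $f$ assigns a cost to each point of a finite domain $X=\{a_0<\dots<a_{n-1}\}$. Its *list* is

$$L(f)\equiv\langle f(a_0),\dots,f(a_{n-1})\rangle .$$

Specifying a function on $X$ is the same as specifying its list. For a bijection $\sigma:X\to X$, the function $\sigma f\equiv f\circ\sigma^{-1}$ is called a *permutation* of $f$.

**Search Algorithms.** A *trace* is a finite sequence of (point, cost) pairs. Given a domain $X$ and any trace $T$ that has not exhausted it, a *search algorithm* $A$ returns a point $A(T,X)\in X$ not appearing in $T$. The run of $A$ on a function $g$ with domain $X$ is defined by the following equations, for $0\le i<n=|X|$:

$$x_i=A\big(\langle(x_0,y_0),\dots,(x_{i-1},y_{i-1})\rangle,\,X\big), \tag{1.1}$$

$$y_i=g(x_i). \tag{1.2}$$

Its *performance vector* is $V(A,g)\equiv\langle y_0,\dots,y_{n-1}\rangle$. An algorithm *scans* a domain in a given order if it always returns the earliest unvisited point in that order.

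**No Free Lunch Results.** Let $F$ be any set of cost functions, and let $P$ assign them non-negative weights with total at most 1. This includes all probability distributions, as well as the unnormalized prior of Sect. 3. We put $P=0$ outside $F$ and let sums range over all cost functions. A *performance measure* $M$ assigns a non-negative real number to each vector of costs. The *overall performance* of $A$ is

$$M_O(A)\equiv\sum_g P(g)\,M(V(A,g)). \tag{1.3}$$

A *No Free Lunch result* holds for $(F,P)$ if $M_O(A)=M_O(B)$ for every $M$ and all search algorithms $A$ and $B$.

### 1.2 The No Free Lunch Theorems

Wolpert and Macready [16] treated the uniform distribution on all functions between two finite sets, by induction on the number of evaluations. Schumacher, Vose and Whitley [13] sharpened their result as follows.

**NFLP:** For a uniform distribution on a finite set of functions with a common finite domain, a No Free Lunch result holds iff the set is closed under permutation.

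Both [14] and [6] deduce the general theorem from NFLP. We use neither earlier theorem; both are special cases of Theorem 2.1.

The closest earlier work is that of English [2,3], who views an algorithm as a one-to-one correspondence between functions and value sequences and represents it by a tree. Joyce and Herrmann [7] give counting proofs on such trees (see the survey [10]). The correspondence also appears in [13], and Rowe, Vose and Wright [12] extend it to arbitrary domains.

Supplying answers to an algorithm before committing to a function is the adversary viewpoint of Culberson [1]. Functions are built to reproduce a given run in [11,15]. Häggström [5] discusses the connection with exchangeability. In that language, sufficiency on a fixed domain is a case of Kallenberg's predictable sampling theorem [8]. The use of two scans to prove necessity is due to Igel and Toussaint [6]; see also [4, Proposition 14].

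## 2 No Free Lunch and Permutation Invariance

Equations 1.1 and 1.2 are ordinarily solved for the values $y_i$, given $g$. We solve them for $g$, given the values.

**Theorem 2.1** ([14, Theorem 4.1]). Let $F$ be a possibly infinite set of cost functions with finite, possibly different domains, and let $P$ be as in Sect. 1.1. A No Free Lunch result holds for $(F,P)$ iff $P(\sigma f)=P(f)$ for every $f\in F$ and every permutation $\sigma f$ of $f$.

**Proof:** Given $A$ and a cost function $f$ with domain $X$, we look for the functions $g$ on $X$ with $V(A,g)=L(f)$. That is, we set $y_i=f(a_i)$ in equations 1.1 and 1.2. Equation 1.1 does not mention $g$, and it defines an ordering $x_0,\dots,x_{n-1}$ of $X$, since $A$ never repeats a point. Equation 1.2 then defines $g$, by $g(x_i)=f(a_i)$. So there is exactly one solution, which we call $f_A$, and it is a permutation of $f$.

Each $g$ equals $f_A$ for exactly one $f$, namely the function on the same domain with list $V(A,g)$. We may therefore substitute $g=f_A$ in equation 1.3:

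$$M_O(A)=\sum_f P(f_A)\,M(L(f)). \tag{2.1}$$

(IF) We have $P(f_A)=P(f)$: this is the hypothesis if either function is in $F$, and otherwise both sides are 0. So the right side of equation 2.1 does not depend on $A$.

(ONLY IF) Fix $h\in F$ with domain $X$, and a bijection $\sigma:X\to X$. Let $A$ scan every domain in increasing order. Let $B$ do the same, except that it scans $X$ in the order $\sigma(a_0),\dots,\sigma(a_{n-1})$. Then $f_A=f$ for all $f$, while $f_B=\sigma f$ if $f$ has domain $X$ and $f_B=f$ otherwise. Let $M$ be 1 at $L(h)$ and 0 elsewhere. The sums 2.1 for $A$ and $B$ are at most 1 and can differ only in the term $f=h$. Hence

$$0=M_O(B)-M_O(A)=P(\sigma h)-P(h). \qquad\square$$

### 2.1 Discussion

For an example of the substitution, let $X=\{0,1,2\}$. Suppose $A$ first visits the point 1. It continues with 0, 2 if the cost it sees is zero, and with 2, 0 otherwise. Take $L(f)=\langle5,0,7\rangle$. When given these three answers in turn, $A$ asks about the points 1, 2, 0. Recording each answer at the point asked about gives $L(f_A)=\langle7,5,0\rangle$. This is a permutation of $f$, and $A$ observes $\langle5,0,7\rangle$ on it.

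To see what has been saved, expand the proof of sufficiency in [14] or [6] to include the usual proof of NFLP. It then has four stages:

1. Partition the functions into permutation classes.
2. Compare two runs step by step to show that distinct functions give distinct performance vectors.
3. Count functions and vectors to conclude that, within a class, every possible vector occurs once.
4. Deduce equal performance on each class, and recombine the classes with their weights.

Solving equations 1.1 and 1.2 for $g$ gives existence and uniqueness together, which replaces stages 2 and 3. It also replaces the construction of a tree and the count of its leaves. Stages 1 and 4 are not needed, because equation 2.1 compares algorithms term by term. Necessity, which has a separate argument in [14] and [6], is read from the same equation.

Streeter's Bayesian criterion [14, Theorem 2.2] might seem to offer another short route. It asserts that a No Free Lunch result holds iff, after any set of observations, all unvisited points have the same conditional distribution of cost. As stated, however, this condition is not sufficient. Let $X=\{0,1\}$, and let $P$ be uniform on the functions with lists

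$$\langle0,1\rangle,\qquad\langle1,2\rangle,\qquad\langle2,0\rangle.$$

Before any observation, both points have uniformly distributed costs. After one observation only one point remains, so the condition holds. Yet the increasing scan obtains $\langle0,1\rangle$ with probability $1/3$, and the decreasing scan never obtains it. This does not affect Theorem 4.1 of [14] or the results below.

## 3 Two Classes Defined by Description Length

Let $G(h)$ be the number of distinct permutations of a cost function $h$ with domain $X$. Their lists are the distinct rearrangements of $L(h)$, so

$$G(h)=\frac{|X|!}{\prod_y |h^{-1}(y)|!}.$$

This is the quantity written $G(Y_{mult}(h))$ in [14]. Streeter's two counting arguments are instances of one inequality.

**Lemma 3.1.** If $P(h)\,G(h)>1$ for some $h\in F$, then a No Free Lunch result does not hold for $(F,P)$.

**Proof:** Otherwise Theorem 2.1 gives each of the $G(h)$ permutations of $h$ the weight $P(h)$, and the total weight exceeds 1. $\square$

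Fix a universal machine $U$ with binary programs. A program *implements* $f$ if it returns $f(x)$ on the domain of $f$ and an error code elsewhere. Each program thus implements at most one function. The *description length* $K_U(f)$ is the length of a shortest program implementing $f$.

**Theorem 3.2** ([14, Theorem 3.2]). Let $X$ and $Y$ be finite, let $k$ be an integer, and let $F_k\equiv\{f\in Y^X:K_U(f)\le k\}$. Suppose some $h\in Y^X$ satisfies

$$K_U(h)\le k<\lg(G(h)+1)-1.$$

Then a No Free Lunch result does not hold for the uniform distribution on $F_k$.

**Proof:** We have $h\in F_k$, and counting programs gives $|F_k|\le2^{k+1}-1<G(h)$. So $P(h)G(h)=G(h)/|F_k|>1$, and Lemma 3.1 applies. $\square$

Theorem 3.3 of [14] is the case in which $X$ and $Y$ are initial segments of the non-negative integers and $h(x)=x\bmod|Y|$. Write $|X|=q|Y|+r$ with $0\le r<|Y|$. Then $r$ costs occur $q+1$ times and the others occur $q$ times, so

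$$G(h)=\frac{|X|!}{((q+1)!)^{r}\,(q!)^{|Y|-r}}.$$

For the second class, suppose that no valid program of $U$ is a proper prefix of another. The *Solomonoff prior* is

$$P_U(f)\equiv\sum_{p\text{ implements }f}2^{-|p|}.$$

Kraft's inequality [9] states that $\sum_p2^{-|p|}\le1$ over any prefix-free set of binary strings. Hence $P_U$ has total weight at most 1.

**Theorem 3.3** ([14, Theorem 4.2]). If $F$ contains a function $h$ with $K_U(h)<\lg G(h)$, then a No Free Lunch result does not hold for $(F,P_U)$.

**Proof:** A shortest program for $h$ gives $P_U(h)\ge2^{-K_U(h)}>1/G(h)$. Apply Lemma 3.1. $\square$

The requirement $h\in F$ is implicit in [14]. Normalizing $P_U$ over $F$ multiplies every overall performance by the same positive constant, so it does not change the conclusion.

## 4 No Free Lunch and Infinite Sets

For infinite $F$, Streeter requires performance measures to be bounded, and he distinguishes computable search algorithms from arbitrary search functions. The proof of Theorem 2.1 is valid with or without these restrictions.

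The substitution only reindexes a countable sum of non-negative terms, so equation 2.1 holds in $[0,\infty]$. Sufficiency therefore holds for unbounded measures and uncomputable algorithms. Necessity uses only a measure with values 0 and 1, together with two scans. Both scans are computable, since one uses the increasing order and the other departs from it on a single finite domain.

## 5 Limitations

The theorems proved here are known, as is the correspondence between functions and performance vectors. Our contribution is the shorter derivation, in which the correspondence is read directly from the definition of a run and one identity gives both directions. The saving is largest relative to [14] and [6]. It is smaller relative to the tree-based treatments [2,3,7], and our comparison with those rests mainly on the account in [10] and not on a line-by-line reading. An argument this elementary may also be known informally.

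Like [14], we require each domain to be finite. When a No Free Lunch result fails, we conclude only that some measure separates some pair of algorithms. For a result about optimization time under a universal prior, see [4].

## 6 Summary and Conclusions

Solving the equations of a run for the cost function moves the algorithm from the argument of $M$ to the argument of $P$, where it only permutes each function. For deterministic, non-retracing search on functions with finite domains, this one substitution shows that permutation invariance is necessary and sufficient for a No Free Lunch result. Streeter's two theorems on description length then follow because invariance forces $P(h)G(h)\le1$.
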